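# A DOMINION CHARACTERIZATION OF CONSTANT-GAIN APPROXIMATE EQUILIBRIA IN TWO-PLAYER ROBUST AVERAGE-REWARD MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which transition structures guarantee stationary approximate Nash equilibria with state-independent gains in two-player general-sum average-reward Markov games. The result covers ordinary games, and distributionally robust games with player-specific rectangular $f$-divergence balls whose members retain every nominal successor. A *dominion* of a player is a set of states in which that player alone can keep the play. We prove that such equilibria exist for all rewards and all accuracies if and only if each dominion of either player meets every dominion of the other and every closed set. Without ambiguity, they therefore exist for all general-sum rewards exactly when every zero-sum game on the structure has a state-independent value. The condition permits multichain response problems and an infinite optimal-response span. Our proof reduces to discounted equilibria regularized by inverse-gap weighting. Examples show that, under the same condition, exact stationary equilibria can fail to exist and the unregularized reduction can fail, and that the condition is insufficient for three players. We also give a sufficient condition for any number of players, and a span-free sample bound for small total-variation radii that depends on the smallest positive transition probability.

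## 1 Introduction

Agents that share an environment indefinitely are naturally evaluated by their long-run reward rates. When the dynamics are uncertain, a distributionally robust Markov game lets each agent use the least favorable kernel in its own ambiguity set (Kardeş et al., 2011). Planning and learning methods for these games search for stationary equilibria. Under the average-reward criterion, even approximate stationary equilibria may be absent (Blackwell & Ferguson, 1968), so the transitions need some structure.

However, the available robust existence theorems place that structure on *every fixed-opponent response problem*. Roch & Wang (2026) assume irreducibility, or weak communication with a unique bias. Anonymous (2026) asks for a generic description of the required structure and proposes a finite uniform optimal-response span $H_{\mathrm R}$. This still forces each player's optimal gain to be constant against every stationary opponent. It fails as soon as one opponent policy can freeze the play in two regions of different value, even if that policy would never be used. Zero-sum theory needs much less (Akian et al., 2015). This leads to our question: *which structures have constant-gain stationary approximate equilibria for all general-sum rewards?*

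We answer it for two players under *regular* ambiguity (Assumption 2.1). This class contains ordinary games and all $f$-divergence balls that cannot delete a nominal successor. Our contributions are the following.

**A necessary and sufficient condition.** We call a structure *tight* if each dominion of either player meets every dominion of the other and every closed set. A tight structure has constant-gain stationary $\varepsilon$-equilibria for all rewards and all $\varepsilon>0$. Every other structure has rewards for which the constant-gain gap of every profile is at least $1/2$ (Theorem 3.2). For ordinary games, the general-sum and zero-sum requirements coincide (Corollary 3.4).

**A regularized discounted reduction.** We let each player choose actions with probabilities inversely related to their suboptimality. On a tight structure, the resulting discounted profiles have average-reward gap at most $A\tau+(1-\gamma)H_\tau$ (Theorem 3.3). Here $A$ bounds the number of actions and $\tau$ is the regularization level. The constant $H_\tau$ is independent of the rewards and the discount, and is doubly exponential in the number of states.

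**New classes of games.** Tightness holds when transitions are state-independent, when a single player can steer the state, and when the model is communicating and a single player has positive total-variation radii (Proposition 4.1). One steering player also suffices in games with any number of players (Theorem 4.2). With small total-variation radii, the two-player equilibria can be learned without a span bound (Theorem 5.1).

**Sharpness.** A tight two-state game has no exact stationary equilibrium, and its exact discounted equilibria have average-reward gap at least $1/30$ for every $\gamma>2/3$ (Theorem 6.1). A three-player variant satisfies the same intersection condition but has no stationary $\varepsilon$-equilibrium for small $\varepsilon$ (Theorem 6.2).

## 2 Problem Formulation and Preliminaries

**Structures and games.** The players are $\mathcal N=\{1,\dots,n\}$ with $n\ge2$. The state space $\mathcal S$ has $S$ elements, and player $i$ has a finite action set $\mathcal A_i$. Put $A=\max_i|\mathcal A_i|$ and $A_\times=\prod_i|\mathcal A_i|$. Each state $s$ and joint action $\boldsymbol a$ have a nominal row $P^0_{s,\boldsymbol a}$ and, for each player, a compact set $\mathcal P_{i,s,\boldsymbol a}\subseteq\Delta(\mathcal S)$. Let $\mathcal P_i$ be the product of player $i$'s sets, and write

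$$\phi_{i,s,\boldsymbol a}(v)=\min_{p\in\mathcal P_{i,s,\boldsymbol a}}p^\top v .$$

These data form a *structure*. A game adds rewards $r_i(s,\boldsymbol a)\in[0,1]$.

**Robust gains and equilibrium gaps.** The robust gain of a profile $\pi$ is

$$\underline g_i^\pi(s)=\inf_{P\in\mathcal P_i}\liminf_{T\to\infty}\frac1T\,\mathbb E_s^{\pi,P}\sum_{t<T}r_i(S_t,\boldsymbol A_t).$$

Let $\rho_i^\star(\pi_{-i},s)$ be its supremum over the stationary policies of player $i$. We use two gaps:

$$\mathrm{Gap}_{\mathrm{av}}(\pi)=\max_{i,s}\big[\rho_i^\star(\pi_{-i},s)-\underline g_i^\pi(s)\big],\qquad
\mathrm{Gap}_{\mathrm c}(\pi)=\max_{i,s,s'}\big[\rho_i^\star(\pi_{-i},s)-\underline g_i^\pi(s')\big].$$

A profile with $\mathrm{Gap}_{\mathrm c}(\pi)\le\varepsilon$ is a *constant-gain $\varepsilon$-equilibrium*. It is an $\varepsilon$-equilibrium from every state, and each player's gain varies by at most $\varepsilon$ across states. The equilibria of Anonymous (2026) have $\mathrm{Gap}_{\mathrm c}=0$. Our upper bounds in Sections 3 and 4 also hold when deviations and nature are history-dependent.

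**Regular ambiguity.** We work with the following class of sets.

**Assumption 2.1.** *There is $\beta\in(0,1)$ such that every local set $\mathcal P$, with nominal row $q$, satisfies:*

- **(R1)** *$q\in\mathcal P$, and $p(t)\ge\beta$ for all $p\in\mathcal P$ and $t\in\operatorname{supp}q$.*
- **(R2)** *$\mathcal P$ is confined or escaping. It is* confined *if all its members are supported on $\operatorname{supp}q$. It is* escaping *if, for every state $t$, it contains $(1-\beta)q+\beta\delta_t$ and is closed under moving all mass outside $\operatorname{supp}q$ to $t$.*

Singletons are regular. So is every $f$-divergence ball of positive radius whose members charge all nominal successors (Appendix D). With $q_{\min}$ the smallest positive entry of $q$, examples are:

- total-variation (TV) balls of radius below $q_{\min}$;
- forward-KL balls of radius below $-\log(1-q_{\min})$;
- reverse-KL balls of any finite radius.

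Divergences and radii may vary across players and rows.

## 3 Tight Structures: Existence and Discounted Reduction

**Definition 3.1.** *A nonempty set $J\subseteq\mathcal S$ is a* dominion *of player $i$ if every $s\in J$ has an action $a_i$ such that $p(J)=1$ for all $\boldsymbol a_{-i}$ and all $p\in\mathcal P_{i,s,(a_i,\boldsymbol a_{-i})}$. A nonempty set $B$ is* closed *if $P^0_{s,\boldsymbol a}(B)=1$ for all $s\in B$ and all $\boldsymbol a$. A structure is* tight *if dominions of distinct players always intersect and every dominion meets every closed set.*

**Interpretation.** The reward-uniform condition of Anonymous (2026, Theorem F.20) constrains every region that a player can hold with the help of some opponent policy. Tightness constrains only the regions that a player can hold without help. The name follows Gurvich's (1975) analogous condition for one-shot game forms.

**Theorem 3.2 (Characterization).** *For a two-player structure satisfying Assumption 2.1, the following are equivalent:*

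1. *The structure is tight.*
2. *For all rewards and every $\varepsilon>0$, there is a stationary constant-gain $\varepsilon$-equilibrium.*
3. *For all rewards, some profile, possibly history-dependent, has $\mathrm{Gap}_{\mathrm c}<1/2$.*

The main implication is from 1 to 2, and it comes from a modified discounted equilibrium. Fix $\gamma\in[1/2,1)$ and $\tau\in(0,1]$. Against stationary opponents $\pi_{-i}$, the optimal robust discounted value is the unique solution of

$$V_i(s)=\max_aQ_i(s,a),\qquad Q_i(s,a)=\sum_b\pi_{-i}(b\mid s)\big[r_i(s,a,b)+\gamma\,\phi_{i,s,(a,b)}(V_i)\big],$$

where $a$ is the player's action and $b$ is the opponents' joint action. Put $\Delta_i(s,a)=V_i(s)-Q_i(s,a)$. We call $\pi$ a *$(\gamma,\tau)$-regularized equilibrium* if, for all $i,s,a$,

$$\pi_i(a\mid s)=\frac{(\tau+\Delta_i(s,a))^{-1}}{\sum_{a'}(\tau+\Delta_i(s,a'))^{-1}}. \tag{1}$$

This rule is a variant of inverse-gap weighting from the bandit literature (Abe & Long, 1999; Foster & Rakhlin, 2020).

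**Theorem 3.3 (Reduction).** *Regularized equilibria always exist. On a tight two-player structure satisfying Assumption 2.1, each of them obeys*

$$\mathrm{Gap}_{\mathrm c}(\pi)\le A\tau+(1-\gamma)H_\tau,\qquad H_\tau=\Big(\frac{4A}{\beta\tau}\Big)^{2(S+1)8^S}. \tag{2}$$

For $\varepsilon\le1$, the choices $\tau=\varepsilon/(2A)$ and $1-\gamma=\varepsilon/(2H_\tau)$ give a constant-gain $\varepsilon$-equilibrium.

*Proof sketch.* Normalize the values by $h_i=V_i-\min V_i$. A player has little to lose where $h_i$ is small, so (1) makes that player try every action there at a rate independent of $\gamma$.

Without ambiguity, the argument has three steps. First, $h_1$ is bounded on a dominion of player 2, and $h_2$ is bounded on a dominion of player 1. Second, tightness gives a state where both are bounded, so both players try every action there. Third, the Bellman equations then bound both functions at every successor of that state, and the bounds spread to a closed set. With escaping rows, a maximum principle shows that either the dominion is still present or nature itself supplies the missing bound. Appendices B and C contain the proof. □

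**Corollary 3.4.** *A two-player structure without ambiguity has stationary constant-gain $\varepsilon$-equilibria for all rewards and all $\varepsilon>0$ if and only if every zero-sum game on it has a state-independent value.*

## 4 When Is a Structure Tight?

Call a structure *communicating* if $\mathcal S$ is its only closed set. A player can *steer* if, against each deterministic stationary policy of the opponents, it can reach every state from every state with positive nominal probability.

**Proposition 4.1.** *A two-player structure satisfying Assumption 2.1 is tight in each of these cases:*

1. ***State-independent transitions.*** *The support of $P^0_{s,\boldsymbol a}$ does not depend on $s$.*
2. ***One steering player.*** *At least one player can steer.*
3. ***One cautious player.*** *The structure is communicating, and all sets of one player are escaping.*
4. ***Fixed-opponent certificates.*** *The trap condition of Anonymous (2026, Theorem F.20) holds for both players and all stationary opponents.*

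The first three cases allow $H_{\mathrm R}=\infty$. For example, let player 2 name the next nominal state, and give player 1 no ambiguity and a nonconstant state reward. If player 2 always names the current state, player 1's optimal gain is nonconstant.

**More than two players.** A *trap* for a coalition $T\subseteq\mathcal N$ is a nonempty set $X$ such that, at every $s\in X$, the players outside $T$ have a joint action that keeps all nominal successors in $X$ whatever $T$ plays.

**Theorem 4.2.** *Consider a communicating $n$-player structure satisfying (R1). Suppose the players cannot be partitioned into two or more coalitions with pairwise disjoint traps. Then every $(\gamma,\tau)$-regularized equilibrium satisfies*

$$\mathrm{Gap}_{\mathrm c}(\pi)\le A\tau+(1-\gamma)\big(4\beta^{-1}(A/\tau)^{n-1}\big)^{n^{nS}} .$$

*In particular, under (R1), one steering player guarantees stationary constant-gain $\varepsilon$-equilibria for all rewards and all $\varepsilon>0$.*

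## 5 Learning without a Span Bound: TV Balls

The large constant in (2) need not enter the sample complexity. Let $p_{\min}$ be the smallest positive nominal probability. The learner knows the rewards and radii, draws $N$ independent successors from every nominal row, and centers the balls at the empirical rows.

**Theorem 5.1.** *Consider a tight two-player structure with TV radii in $[0,p_{\min}/4]$. Let $\varepsilon,\delta\in(0,1)$ and*

$$N\ge\frac{768\,S^2}{p_{\min}\,\varepsilon^2}\log\frac{2S^2A_\times}{\delta}.$$

*With probability at least $1-\delta$, the empirical game has stationary constant-gain $\varepsilon/2$-equilibria, and each of them is a constant-gain $\varepsilon$-equilibrium of the population game.*

The proof, in Appendix E, combines Theorem 3.2 with a classical multiplicative perturbation bound.

## 6 Counterexamples and Sharpness

Consider two states and no ambiguity. Player 1 either *stays*, which preserves the state, or *leaves*. Player 2 chooses $U$ or $D$.

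| State | Player 2 | Switch probability if 1 leaves | $r_2$ | $r_1$ if 1 stays | $r_1$ if 1 leaves |
|---|---|---|---|---|---|
| 0 | $U$ | $1/2$ | $1/5$ | $0$ | $1/2$ |
| 0 | $D$ | $1$ | $0$ | $1$ | $1/2$ |
| 1 | $U$ | $1$ | $1$ | $0$ | $1/2$ |
| 1 | $D$ | $1/2$ | $4/5$ | $1$ | $1/2$ |

Player 1 can steer, so the structure is tight.

**Theorem 6.1.** *This game has no stationary profile with $\mathrm{Gap}_{\mathrm{av}}=0$. For every $\gamma\in(2/3,1)$, each stationary profile that is an exact $\gamma$-discounted equilibrium from both states has $\mathrm{Gap}_{\mathrm{av}}\ge1/30$.*

Thus Theorem 3.2 cannot be strengthened to exact equilibria, and Theorem 3.3 needs its regularization.

**Theorem 6.2.** *There is a tight three-player game with two states and no ambiguity in which $\mathrm{Gap}_{\mathrm{av}}$ is bounded away from zero over stationary profiles.*

## 7 Conclusion

For two players and regular ambiguity, tightness is exactly what guarantees constant-gain stationary approximate equilibria for all rewards. The theorem concerns structures, so a particular reward can still have an equilibrium on a structure that is not tight. It also leaves the span condition its own advantages, namely exact equilibria and arbitrary compact ambiguity sets. Three problems remain open here: characterizing existence when equilibrium gains may depend on the state, finding an exact condition for three or more players, and deciding whether the doubly exponential horizon in (2) is necessary.

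## A Related Work

**Stationary average-reward equilibria.** Classical sufficient conditions include recurrence assumptions (Sobel, 1971; Federgruen, 1978), a single controller (Parthasarathy & Raghavan, 1981), and state-independent transitions with separable rewards (Parthasarathy et al., 1984). For state-independent transitions with general rewards, the construction known to us adds history-dependent threats (Thuijsman, 1992). Proposition 4.1 removes these threats for two players. The closest robust results are those of Roch & Wang (2026) and Anonymous (2026), whose model and Bellman verification argument we follow. Wang & Atia (2026) treat multichain robust control with one agent.

**History-dependent equilibria.** Ordinary two-player games always have approximate equilibria when strategies may use the history (Vieille, 2000). A recent preprint treats any finite number of players (arXiv:2612.40161). These results do not give stationary policies.

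**Ergodicity and tightness.** Disjoint invariant sets, and later dominions, were used to characterize reward-uniform zero-sum ergodicity by Akian et al. (2015; 2020). Gurvich (1975) showed that a two-player game form has pure equilibria for all payoffs exactly when it has them for all zero-sum payoffs. Corollary 3.4 is a dynamic counterpart of that theorem.

**Cost-dependent trembles.** Giving costlier actions smaller probabilities goes back to Myerson (1978). It appears in stochastic games in Flesch et al. (1996) and Vieille (2000). Here such trembles propagate bias bounds outward from a single state.

## B Regularized Discounted Equilibria

**Existence.** The value $V_i$ is the fixed point of a $\gamma$-contraction that depends continuously on $\pi_{-i}$, so it is continuous in $\pi_{-i}$. The right side of (1) is therefore a continuous self-map of the product of policy simplices. Brouwer's theorem gives a fixed point.

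**Basic estimates.** Fix a regularized equilibrium $\pi$ and assume (R1). Let $z_i$ minimize $V_i$, and put

$$h_i=V_i-V_i(z_i)\ge0,\qquad \rho_i=(1-\gamma)V_i(z_i)\in[0,1].$$

Choose a greedy action $a_i^*(s)$, so that $\Delta_i(s,a_i^*(s))=0$. For every action $a$, the Bellman equation reads

$$\sum_b\pi_{-i}(b\mid s)\big[r_i(s,a,b)+\gamma\phi_{i,s,(a,b)}(h_i)\big]=h_i(s)+\rho_i-\Delta_i(s,a). \tag{3}$$

The left side is nonnegative, so $\Delta_i(s,a)\le h_i(s)+1$. The denominator in (1) lies in $[1/\tau,A/\tau]$. Consequently,

$$\sum_a\pi_i(a\mid s)\Delta_i(s,a)\le A\tau,\qquad \pi_i(a_i^*(s)\mid s)\ge\frac1A,\qquad \pi_i(a\mid s)\ge\frac{\tau}{A(h_i(s)+2)}. \tag{4}$$

For a nonempty coalition $T$, let $X_T(s)$ be the set of states nominally reachable from $s$, including $s$, when members of $T$ use arbitrary actions and the other players use their greedy actions. This set is a trap for $T$, and $X_{\mathcal N}(s)$ is closed. Define

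$$c=2\beta^{-1}(A/\tau)^{n-1},\qquad K_T(s)=c\max_{i\in T}\,(h_i(s)+2).$$

**Lemma B.1 (Propagation).** *Every $t\in X_T(s)$ satisfies $K_T(t)\le K_T(s)^{n^S}$.*

*Proof.* Let $t$ be a nominal successor of $s$ under a joint action $\boldsymbol a$ in which nonmembers are greedy. Put $k=K_T(s)/c$ and fix $i\in T$. By (4), each opponent plays its component of $\boldsymbol a$ with probability at least $\tau/(Ak)$. Hence

$$w:=\pi_{-i}(\boldsymbol a_{-i}\mid s)\ge(\tau/(Ak))^{n-1}.$$

By (R1), $\phi_{i,s,\boldsymbol a}(h_i)\ge\beta h_i(t)$. Keeping only this term in (3) gives $\gamma w\beta h_i(t)\le h_i(s)+1$. Since $\gamma\ge1/2$,

$$h_i(t)+2\le\frac{2(h_i(s)+2)}{\beta w}\le ck^n .$$

Thus $K_T(t)\le c^2k^n\le K_T(s)^n$. Every state of $X_T(s)$ is reached in fewer than $S$ such steps. □

**Lemma B.2 (Verification).** *The profile $\pi$ gives player $i$ a gain of at least $\rho_i-A\tau$ from every state, against every nature strategy. Suppose also that $h_i\le H$ on a set $B$, and that some $P\in\mathcal P_i$ has two properties:*

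1. *Its rows at states of $B$ minimize $p^\top h_i$ and are supported in $B$.*
2. *Under $P$ and $\pi_{-i}$, the play reaches $B$ almost surely, from every state and for every strategy of player $i$.*

*Then no strategy of player $i$ has robust gain above $\rho_i+(1-\gamma)H$ from any state.*

*Proof.* Average (3) over $\pi_i$, and use (4) and $h_i\ge0$. For any admissible choices of nature,

$$\mathbb E\big[r_i(S_t,\boldsymbol A_t)+h_i(S_{t+1})\mid\text{past}\big]\ge h_i(S_t)+\rho_i-A\tau .$$

Summing over $t$ proves the lower bound.

Under $P$ and any deviation, (3) bounds the same conditional expectation above by $h_i(S_t)+\rho_i+(1-\gamma)H$ whenever $S_t\in B$. Outside $B$, this bound fails by at most $1+\max h_i$. Since $\mathbb P(S_t\notin B)\to0$, summing again proves the upper bound. □

## C Proofs for Two Players

Here $n=2$, so $c=2A/(\beta\tau)$. Put $X_i=X_{\{i\}}(z_i)$ and $L=(2c)^{2^S}$. Since $h_i(z_i)=0$, Lemma B.1 gives

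$$K_{\{i\}}\le L\quad\text{on }X_i. \tag{5}$$

**Lemma C.1 (Maximum principle).** *Let $\{i,j\}=\{1,2\}$ and $M_j=\max_{X_i}h_j$. Either $M_j\le L^S$, or $X_i$ contains a dominion $Y_j$ of player $j$ such that*

$$M_j\le L^S+\min_{Y_j}h_j .$$

*Proof.* By (4) and (5), player $i$ uses each action with probability at least $\tau c/(AL)=2/(\beta L)$ on $X_i$.

For $s\in X_i$, write $d(s)=M_j-h_j(s)\ge0$. Let $\varphi(s,a)$ be player $j$'s robust expectation of $h_j$ when $i$ plays $a$ and $j$ plays $a_j^*(s)$. The nominal row is admissible and supported in $X_i$, so $\varphi(s,a)\le M_j$. Equation (3) for player $j$ at its greedy action gives

$$\sum_a\pi_i(a\mid s)\big(M_j-\varphi(s,a)\big)\le d(s)+1 .$$

All terms are nonnegative. Therefore, for every $a$,

$$M_j-\varphi(s,a)\le\tfrac12\beta L\,(d(s)+1). \tag{6}$$

If $t$ is a nominal successor for this row, the left side of (6) is at least $\beta d(t)$. Hence $d(t)+1\le L(d(s)+1)$.

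Choose $s_0\in X_i$ with $d(s_0)=0$, and let $Y_j=X_{\{i\}}(s_0)\subseteq X_i$. Then $d+1\le L^{S-1}$ on $Y_j$.

Suppose one of the rows just considered, at some $s\in Y_j$, is escaping for player $j$. Nature can then mix the nominal row with mass $\beta$ at $z_j$, so the left side of (6) is at least $\beta M_j$. This gives $M_j\le L^S$.

Otherwise all these rows are confined. The actions $a_j^*$ then make $Y_j$ a dominion of player $j$, and the bound on $d$ gives the stated inequality. □

**Proof of Theorem 3.3.**

*Step 1: one state where both biases are bounded.* If $M_j\le L^S$ for some $j$, then $K_{\mathcal N}(z_i)\le c(L^S+2)\le L^{S+1}$ for the other player $i$. Otherwise, Lemma C.1 gives dominions $Y_2\subseteq X_1$ and $Y_1\subseteq X_2$. Tightness makes them intersect, and (5) gives $K_{\mathcal N}\le L$ at a common state. In both cases, some state $s^*$ has $K_{\mathcal N}(s^*)\le L^{S+1}$.

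*Step 2: a closed set containing both minimizers.* By Lemma B.1, the closed set $B_0=X_{\mathcal N}(s^*)$ satisfies

$$K_{\mathcal N}\le L':=L^{(S+1)2^S}\quad\text{on }B_0 .$$

Every dominion meets $B_0$. Either alternative of Lemma C.1 therefore gives

$$c\,(h_j(z_i)+2)\le cL^S+L'\le L'^2 .$$

So $K_{\mathcal N}\le L'^2$ at both $z_1$ and $z_2$. Let $B=X_{\mathcal N}(z_1)\cup X_{\mathcal N}(z_2)$, which is closed. Lemma B.1 bounds both $h_1$ and $h_2$ on $B$ by

$$L'^{\,2\cdot2^S}=(2c)^{2(S+1)8^S}=H_\tau .$$

*Step 3: a kernel for verification.* Fix a player $i$. For each row at a state of $B$, take a minimizer of $p^\top h_i$ and move its mass outside the nominal support to $z_i$. By (R2) the result is admissible. It is still a minimizer because $h_i(z_i)=0$, and it is supported in $B$. At states outside $B$, use $(1-\beta)P^0_{s,\boldsymbol a}+\beta\delta_{z_i}$ for escaping rows and the nominal row for the others.

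*Step 4: deviations cannot avoid $B$.* Starting from $B$, repeatedly add any state at which every action of player $i$ has an opponent action whose chosen row charges the current set.

Suppose this process stops with a nonempty complement $J$. Each state of $J$ then has an action whose chosen rows all stay in $J$. None of these rows is escaping, since $z_i\notin J$, so all are confined. Thus $J$ is a dominion disjoint from the closed set $B$, contradicting tightness.

The process therefore exhausts $\mathcal S$. The opponent's policy is completely mixed, so after any history the play enters $B$ within $S$ steps with probability bounded away from zero. Lemma B.2 applies with $H=H_\tau$ and proves (2). □

**Proof of Theorem 3.2.** Theorem 3.3 shows that 1 implies 2, and 2 clearly implies 3. Suppose the structure is not tight.

If the players have disjoint dominions $J_1$ and $J_2$, set $r_i=\mathbf 1\{s\in J_i\}$. Against any opponent, player $i$ can secure gain $1$ from $J_i$. Under the nominal kernel, the two gains from any one state sum to at most $1$. Some player therefore has robust gain at most $1/2$ there, so $\mathrm{Gap}_{\mathrm c}\ge1/2$.

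If a dominion $J$ of player $i$ misses a closed set $B$, set $r_i=\mathbf 1\{s\in J\}$. The player can secure $1$ from $J$ and receives $0$ from $B$ under the nominal kernel, so $\mathrm{Gap}_{\mathrm c}=1$. Neither argument uses stationarity of the profile. □

**Proof of Corollary 3.4.** Take a constant-gain $\varepsilon$-equilibrium of a game with $r_2=1-r_1$, and let $m_i$ be player $i$'s smallest gain. Then $m_1+m_2\le1$, and each player's policy holds the other player $j$ to $m_j+\varepsilon$. The value at every state thus lies in $[m_1-\varepsilon,m_1+\varepsilon]$. Letting $\varepsilon\to0$ shows that it is constant.

Conversely, without ambiguity a closed set is a dominion of both players. A structure that is not tight therefore has disjoint dominions $J_1,J_2$. The zero-sum game with $r_1=\mathbf 1\{s\in J_1\}$ has value $1$ on $J_1$ and $0$ on $J_2$. So state-independent values imply tightness, and Theorem 3.2 applies. □

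## D Certificates

**Regularity of divergence balls.** Let $f$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0)=f(0+)$. Write

$$D_f(p\|q)=\sum_{q(t)>0}q(t)f\Big(\frac{p(t)}{q(t)}\Big)+f'(\infty)\,p(\mathcal S\setminus\operatorname{supp}q).$$

Consider a ball of finite positive radius whose members charge all of $\operatorname{supp}q$. Compactness gives (R1). If $f'(\infty)=\infty$, the ball is confined.

Otherwise $D_f((1-\beta)q+\beta\delta_t\,\|\,q)\to0$ as $\beta\to0$. Moving off-support mass to any state cannot increase $D_f$, because every slope of $f$ is at most $f'(\infty)$. The ball is therefore escaping. One sufficiently small $\beta$ serves all the finitely many local sets.

**Proof of Proposition 4.1.**

1. Let $a_1$ and $a_2$ be keeping actions at some states of dominions $J_1$ and $J_2$. Both dominions contain the nominal support of $(a_1,a_2)$. A closed set contains every nominal support, so it also meets every dominion.
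2. If player 1 can steer, every dominion of player 2 and every closed set equals $\mathcal S$.
3. An escaping set can charge any state, so the cautious player's only dominion is $\mathcal S$. This is also the only closed set.
4. The cited condition requires, for each fixed opponent policy, that every lower trap meet every upper trap. A lower trap is a set that nature can preserve after each action of the responding player. An upper trap is a set that the player can preserve against nature. A dominion of player 1 is always an upper trap for that player, and a closed set is always a lower trap. A dominion of player 2 is a lower trap for player 1 when player 2 uses its keeping actions, since nature may choose the nominal rows. The same holds with the roles exchanged, so all the required intersections follow. □

**Proof of Theorem 4.2.** We maintain a partition of the players, with a trap for each coalition $T$ on which $K_T$ is bounded. Start with the singletons and the traps $X_{\{i\}}(z_i)$, where the bound is $(2c)^{n^S}$.

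While two or more coalitions remain, the hypothesis gives two of them, $T$ and $T'$, whose traps share a state $s$. The current bound then holds for $K_{T\cup T'}(s)$. Merge the two coalitions and assign them the trap $X_{T\cup T'}(s)$. By Lemma B.1, this raises the bound to at most its $n^S$-th power.

After $n-1$ merges, $K_{\mathcal N}\le(2c)^{n^{nS}}$ on a closed set, which must be $\mathcal S$. Apply Lemma B.2 with $B=\mathcal S$.

Finally, a coalition containing a steering player has no trap other than $\mathcal S$. One such player therefore ensures both communication and the partition hypothesis. □

## E Proof of the Learning Guarantee

Put $\xi=\varepsilon/(16S)$. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$ every nominal row $q$ and its estimate $\widehat q$ satisfy $|\widehat q(t)-q(t)|\le\xi q(t)$ for all $t$. Work on this event.

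The supports agree, and every positive empirical entry exceeds every radius. The empirical structure is therefore regular and has the same dominions and closed sets. Theorem 3.2 gives the empirical equilibria.

Every $p$ in a population ball has $p(t)\ge\frac34q(t)$ on the nominal support. The translation $p\mapsto p+\widehat q-q$ is a bijection onto the empirical ball. It preserves zero entries and changes the others by a factor in $[e^{-2\xi},e^{2\xi}]$. The same is true of the transition matrices induced by any stationary profile.

We now use the matrix-forest theorem (Chebotarev & Agaev, 2002), in the manner of Solan (2003). For a stochastic matrix $Q$, each entry of $(1-\gamma)(I-\gamma Q)^{-1}$ is a ratio of two polynomials in the off-diagonal entries of $Q$. Both have nonnegative coefficients and degree below $S$. Each entry therefore changes by a factor within $e^{\pm4S\xi}=e^{\pm\varepsilon/4}$.

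Letting $\gamma\uparrow1$, gains change by at most this factor, and hence by at most $\varepsilon/4$. Taking infima over kernels and suprema over stationary responses shows that $\mathrm{Gap}_{\mathrm c}$ changes by at most $\varepsilon/2$, simultaneously for all stationary profiles. □

## F Proofs of the Counterexamples

Let $x_s$ be the probability of leaving at state $s$, and let $y_s$ be the probability of $U$.

**Lemma F.1.** *If $x_0,x_1>0$, every optimal stationary average-reward response of player 2 has $y_0=0$ or $y_1=0$.*

*Proof.* The response problem is irreducible, so an optimal policy uses only actions that are greedy in its optimality equation. With gain $\rho$ and bias difference $d=h(1)-h(0)$, this equation is

$$\rho=\max\{\tfrac15+\tfrac12x_0d,\ x_0d\}=\max\{1-x_1d,\ \tfrac45-\tfrac12x_1d\}.$$

The first entries correspond to $U$. At state $s$, the action $U$ is greedy exactly when $x_sd\le2/5$. At state 0 this forces $\rho\le2/5$, and at state 1 it forces $\rho\ge3/5$. □

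**Proof of Theorem 6.1.** Under either criterion, suppose an equilibrium has $x_s=0$. Then $s$ is absorbing, so player 2 must play $U$ there. Player 1 earns $0$ per stage from $s$ but could earn $1/2$ by always leaving. Hence $x_0,x_1>0$.

*Average reward.* Lemma F.1 gives $y_s=0$ at some state $s$. Player 1 can earn $1$ by staying there. Its current gain is below $1$, because it leaves with positive frequency. So no exact stationary equilibrium exists.

*Discounted reward.* Leaving is greedy at both states, so player 1's value is constant. The advantage of staying at $s$ is then $1/2-y_s$. Thus $y_s\ge1/2$, with equality if $x_s<1$.

In particular, $U$ is greedy at both states. With $d=\gamma(V_2(1)-V_2(0))$, this means $x_sd\le2/5$ at both states, and

$$(1-\gamma)V_2(0)=\tfrac15+\tfrac12x_0d\le\tfrac25,\qquad (1-\gamma)V_2(1)=1-x_1d\ge\tfrac35 .$$

For $\gamma>2/3$, it follows that $d\ge\gamma/(5(1-\gamma))>2/5$. Hence $x_s<1$ and $y_s=1/2$ at both states. Player 2's indifference then gives $x_0=x_1=2/(5d)$.

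The two states are equally frequent, so player 2's average reward is $\frac12(\frac1{10}+\frac9{10})=\frac12$. Always playing $D$ makes the frequency of state 1 equal to $2/3$ and yields $8/15$. The improvement is $1/30$. □

**Proof of Theorem 6.2.** Split player 1 into two *owners*, one for each state. An owner's action matters only at its own state. It receives player 1's reward there and $1/2$ at the other state.

Call the former player 2 the *observer*, and give it a third action $K$. At state 0, $K$ duplicates $D$. At state 1, it switches the state surely, pays the observer $0$, and pays the owners as $D$ does.

The only proper dominion is $\{0\}$, which belongs to the owner of state 0. The only closed set is $\mathcal S$. The structure is therefore tight.

Suppose a sequence of stationary profiles has $\mathrm{Gap}_{\mathrm{av}}\to0$. Start each at a recurrent state. Let $f_s$ be the long-run frequency of $s$, let $e_s$ be the switching probability at $s$, and let $\kappa$ be the probability of $K$ at state 1. Then $f_0e_0=f_1e_1$ and $e_s\ge x_s/2$. Pass to a subsequence along which the policies and frequencies converge.

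*Case 1: $f_s\to1$ for some $s$.* Then $e_s\to0$ and $x_s\to0$. If the observer changes to $U$ at $s$, the switching probability there at most doubles, so the frequency of $s$ still tends to one. Since $U$ has the strictly largest stage reward, the vanishing gap forces $y_s\to1$. The gain of the owner of $s$ then tends to $0$, whereas always leaving earns $1/2$. This is a contradiction.

*Case 2: both limiting frequencies are positive.* Let the observer replace $K$ by $D$. This lowers $e_1$ by at least $\kappa/2$ and does not lower its stage reward. That reward is then at least $4/5$ at state 1 and at most $1/5$ at state 0. The observer's gain thus rises by at least $3/5$ of the increase in $f_1$. The vanishing gap forces $\kappa/e_1\to0$.

Along a further subsequence, $x_0/x_1$ therefore has a limit in $(0,\infty)$. Without $K$, the observer's gain is a continuous function of $(x_0/x_1,y_0,y_1)$. The limiting pair $(y_0,y_1)$ is consequently optimal for the limiting ratio. By Lemma F.1, $y_s\to0$ at some state $s$.

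If the owner of $s$ always stays, only $K$ can cause a switch out of $s$. Since $\kappa/e_1\to0$, the frequency of $s$ and the owner's gain then both tend to $1$. Its gain without deviating is at most $(1+f_s)/2$, whose limit is below $1$. This is again a contradiction. □
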